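# BERNSTEIN NUMBERS AND THE COMPLEXITY OF DUAL METHODS FOR LINEARLY CONSTRAINED CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function over a bounded convex subset of a Hilbert space under a finite-dimensional constraint $\mathcal Au\in T$. We ask how many Lagrangian subproblems must be solved when the operator $\mathcal A$ is given and the objective and the set are arbitrary. Let $b_k$ be the $k$th Bernstein number of $\mathcal A$, which is its $k$th singular value when infeasibility is measured in the Euclidean norm. Up to logarithmic factors, and for normalized data, the complexity is the least $k$ with $b_k/k\le\epsilon$ if the subproblems may be smoothed, and the least $k$ with $b_k/\sqrt k\le\epsilon$ if they may not. This holds for all $\ell_p$ norms and every operator whose kernel is large enough, as it always is in infinite dimension. For an arbitrary norm, the bounds differ in addition by a power of its UMD constant. The upper bounds are deterministic, and the lower bounds hold for randomized methods. For linear optimal control with fixed dynamics, we obtain $\tilde O(\epsilon^{-1/2})$ subproblems with smoothing and $\tilde O(\epsilon^{-2/3})$ without, with polylogarithmic dependence on the number of inspection moments. Only subproblems are counted, not arithmetic in the dual space.

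**Key words.** convex optimization, complexity theory, smoothing technique, Bernstein numbers, martingales, optimal control

**AMS subject classifications.** 90C25, 90C60, 46B09, 49M29

## 1. Introduction.

Consider the problem
$$P^*=\min_{u\in S}\{J(u):\ \mathcal Au\in T\},\tag{1.1}$$
where $S$ lies in a Hilbert space $U$ and $\mathcal A$ maps $U$ into a finite-dimensional space $V^*$. A dual method works with multipliers $z\in V$, and its access to $J$ and $S$ consists in solving subproblems
$$\min_{u\in S}\Big\{J(u)+\langle\mathcal Au,z\rangle+\frac\mu2|u|^2\Big\}.\tag{1.2}$$

Let $D$ bound the primal variable and $R$ the multiplier. Three estimates for the number of subproblems are classical. Subgradient methods take $\mu=0$ and need $O((\|\mathcal A\|RD/\epsilon)^2)$. Smoothing techniques [18], including the double smoothing of Devolder, Glineur, and Nesterov [5], take $\mu>0$ and need about $\|\mathcal A\|RD/\epsilon$. Cutting-plane methods need about $\dim V\cdot\ln(1/\epsilon)$.

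The rate $1/\epsilon$ is usually called optimal, but the operators that show this are constructed after $\epsilon$ has been chosen. In an application the operator is fixed by the dynamics or by the moment functions. Neither its norm nor its rank says how hard that particular operator is.

*Example* 1. Let $\dot x=u$ on $[0,1]$, $x(0)=0$, and $\mathcal Au=(x(1/N),\dots,x(1))$, with infeasibility measured in the maximum norm. The norm of $\mathcal A$ is 1 and its rank is $N$, so for large $N$ the best of the three estimates is $1/\epsilon$. We will see that the complexity of (1.1) with this operator is $\epsilon^{-1/2}$ with smoothing and $\epsilon^{-2/3}$ without, up to logarithms.

Our goal is to answer this question operator by operator. The relevant quantities are the Bernstein numbers $b_k$ of $\mathcal A$. For the usual norms on $V^*$ and an operator with a large kernel, the best error attainable with about $k$ subproblems is
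$$RD\,\frac{b_k}{\sqrt k}\quad\text{without smoothing},\qquad RD\,\frac{b_k}{k}\quad\text{with smoothing}.$$
Here "about" hides logarithmic factors in $k$. The classical rates are thus correct once $\|\mathcal A\|=b_1$ is replaced by $b_k$.

The main tool is a center for convex sets: the starting point of a martingale that maximizes the expected log-determinant of its quadratic variation. A deep cut at this center lowers the maximum by an absolute constant, whatever the set and the dimension.

Section 2 collects the facts we need about normed spaces, and section 3 states the main theorem. Section 4 introduces the center, and section 5 uses it to prove the upper bounds. Section 6 proves the lower bounds. Section 7 gives a simpler center for Euclidean norms, and section 8 treats moment problems and optimal control. Earlier work is discussed in section 9.

## 2. Tools from the geometry of normed spaces.

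We write $|\cdot|$ for Hilbert norms, $\|\cdot\|$ for the norm of $V^*$, and $\|\cdot\|_V$ for the dual norm. The unit ball of $V$ is $Z$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

The *Bernstein numbers* of a bounded operator $\mathcal A:U\to V^*$ are
$$b_k=\sup_{\dim E=k}\ \min_{u\in E,\ |u|=1}\|\mathcal Au\|.$$
They are nonincreasing, $b_1=\|\mathcal A\|$, and $b_k=0$ for $k>\operatorname{rank}\mathcal A$. If $b_k>0$, the supremum is attained by a subspace of $(\ker\mathcal A)^\perp$. For a Euclidean norm they are the singular values.

A *dyadic martingale* of length $M$ in a convex set $Q$ is given by $2^M$ points of $Q$, indexed by the outcomes of $M$ fair coins. Its value $X_t$ is the expectation of the selected point given the first $t$ coins.

Let $\kappa\ge1$ be the least constant such that
$$\mathbb E\Big\|\sum_t\varepsilon_t(Z_t-Z_{t-1})\Big\|_V^2\le\kappa^2\tag{2.1}$$
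for all dyadic martingales $(Z_t)$ in $Z$, where the $\varepsilon_t$ are independent random signs, independent of the martingale. This constant is at most twice the UMD constant of $V$ for the exponent 2. The following estimates are standard (see [9, Chapters 4 and 5]):

- For a Euclidean norm, $\kappa=1$.
- For an $\ell_p$-sum of $N$ Euclidean spaces, $1\le p\le\infty$, we have $\kappa\le C\ln(2N)$.
- For Schatten norms, $\kappa$ is polylogarithmic in the dimension.

THEOREM 2.1 (see [4]). *If $(Y_t)$ is a nonnegative martingale with $Y_0=h$, then $\Pr[\sum_t(Y_t-Y_{t-1})^2>\lambda^2]\le3h/\lambda$ for all $\lambda>0$.*

THEOREM 2.2 (see [20]). *Let $B:\mathbb R^M\to V$ be linear, and let $\ell(B)^2=\mathbb E\|B\xi\|_V^2$ for a standard Gaussian vector $\xi$. For each $i\ge1$ there is a subspace of $V^*$ of codimension less than $i$ on which $|B^*y|\le C\ell(B)\|y\|/\sqrt i$.*

## 3. Problem formulation and main result.

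Fix $\mathcal A$, the norm, and numbers $R,D>0$. An *instance* is a feasible problem (1.1) in which $S$ is a closed convex subset of $\{|u|\le D\}$, $J$ is closed, convex, and finite on $S$, and $T$ is compact and convex. The dual objective is
$$\theta(z)=\sigma_T(z)+\phi(z),\qquad\phi(z)=\max_{u\in S}c_u(z),\qquad c_u(z)=-J(u)-\langle\mathcal Au,z\rangle,$$
where $\sigma_T$ is the support function of $T$.

An *$\epsilon$-solution* is a pair $u\in S$, $z\in RZ$ with
$$J(u)+R\,d(\mathcal Au,T)+\theta(z)\le\epsilon,\tag{3.1}$$
where $d$ is the distance in $V^*$. The left-hand side is always nonnegative. Suppose that $\theta(z^*)=-P^*$ for some $z^*$ with $\|z^*\|_V\le R/2$. Then $J(u)\ge P^*-\frac R2d(\mathcal Au,T)$, and (3.1) gives
$$|J(u)-P^*|\le\epsilon,\qquad d(\mathcal Au,T)\le2\epsilon/R.$$

A method knows $\mathcal A,T,R,D$ and the norm. It learns about $J$ and $S$ from an oracle that returns a solution $u$ of (1.2) together with $J(u)$. The *plain* oracle accepts any $z\in V$ with $\mu=0$. The *smoothed* oracle accepts any $z\in V$ and any $\mu\ge0$. Put
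$$\nu=\tfrac12\ \text{ for the plain oracle},\qquad\nu=1\ \text{ for the smoothed oracle},$$
and define
$$k_\nu(\epsilon)=\min\{k\ge1:\ RD\,b_k\le\epsilon k^\nu\}.$$

THEOREM 3.1. *Let $L=\ln(2+\kappa RD\|\mathcal A\|/\epsilon)$. For each of the two oracles the following statements hold.*

(a) *A deterministic method finds an $\epsilon$-solution of every instance in at most $Ck_\nu(\epsilon/\kappa)L^3$ calls.*

(b) *Assume that $\dim\ker\mathcal A\ge\operatorname{rank}\mathcal A+2$. Every randomized method that finds an $\epsilon$-solution of each instance with probability at least $2/3$ needs at least $c\,k_\nu(\epsilon)-1$ calls in the worst case. This remains true for instances with $J$ linear, $T=\{0\}$, and a dual solution of norm at most $R/2$.*

Since $b_k$ is nonincreasing, $k_\nu(\epsilon/\kappa)\le\lceil\kappa^{1/\nu}\rceil k_\nu(\epsilon)$. The two bounds therefore agree up to logarithms for all the norms listed after (2.1). The assumption in (b) is automatic when $U$ is infinite-dimensional, and it is used only for the smoothed oracle.

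In sections 4–7 we rescale so that $R=D=1$. We write $K=\mathcal A^*Z$. This compact convex set lies in the finite-dimensional space $(\ker\mathcal A)^\perp$, and its support function is $u\mapsto\|\mathcal Au\|$.

## 4. The martingale center.

Fix $\gamma>0$. For a martingale $X$ in $K$, let
$$[X]=\sum_t(X_t-X_{t-1})(X_t-X_{t-1})^T.$$
For a nonempty compact convex set $Q\subset K$, define
$$\Psi_M(Q)=\max_X\ \mathbb E\ln\det\big(I+\gamma^{-2}[X]\big),$$
where the maximum is over dyadic martingales of length $M$ in $Q$. It is attained by compactness. Let $v_M(Q)\in Q$ be the starting point $X_0$ of a maximizer. Note that $\Psi_0=0$ and that $\Psi_M$ is monotone with respect to inclusion.

LEMMA 4.1. *Let $Q'\subset Q$ be nonempty, compact, convex, and at distance at least $\gamma$ from $v_M(Q)$. Then*
$$\Psi_{M+1}(Q)\ge\Psi_M(Q')+\tfrac1{600}.$$

*Proof.* Let $X$ and $X'$ be maximizers for $Q$ and $Q'$, with starting points $v=v_M(Q)$ and $v'$. Choose a unit vector $g$ such that $\langle g,x-v\rangle\ge\gamma$ on $Q'$. The martingale $\langle g,X'_t-v\rangle$ is nonnegative and starts at some $h\ge\gamma$. By Theorem 2.1, with probability at least $1/2$,
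$$g^T[X']g\le36h^2.$$
Let $d=(v'-v)/2$. On this event the Cauchy–Schwarz inequality gives
$$d^T(\gamma^2I+[X'])^{-1}d\ge\frac{\langle g,d\rangle^2}{\gamma^2+g^T[X']g}\ge\frac{h^2/4}{37h^2}=\frac1{148}.$$

Form a martingale of length $M+1$ in $Q$ whose first coin decides whether to follow $X$ or $X'$. Its first increment is $\pm d$, so its quadratic variation is $[X]+dd^T$ or $[X']+dd^T$. Using $\det(W+dd^T)=(1+d^TW^{-1}d)\det W$, we obtain
$$\Psi_{M+1}(Q)\ge\tfrac12\Psi_M(Q)+\tfrac12\Psi_M(Q')+\tfrac14\ln\tfrac{149}{148}.$$
The last term exceeds $1/600$, and $\Psi_M(Q)\ge\Psi_M(Q')$. ∎

This lemma uses only convexity. The operator enters through the next estimate.

LEMMA 4.2. *For all $k,M\ge1$,*
$$\Psi_M(K)\le2k\ln\Big(1+\frac{4Mb_1^2}{\gamma^2}\Big)+C\,\frac{\kappa^2b_k^2}{\gamma^2}\ln^2(2M).$$

*Proof.* Let $X$ be a dyadic martingale in $K$. Lifting its terminal values to $Z$ gives a dyadic martingale in $Z$ with $X_t=\mathcal A^*Z_t$. Fix the coins, and let $B:\mathbb R^M\to V$ have columns $Z_t-Z_{t-1}$. If $s_1\ge\dots\ge s_M$ are the singular values of $\mathcal A^*B$, then
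$$\ln\det(I+\gamma^{-2}[X])=\sum_{j=1}^M\ln(1+s_j^2/\gamma^2).\tag{4.1}$$
Each increment of $X$ has length at most $2b_1$, so $s_1^2\le4Mb_1^2$. This bounds the terms with $j\le2k$.

Let $j>2k$ and $s_j>0$. There is a $j$-dimensional subspace of $U$ on which $|B^*\mathcal Au|\ge s_j|u|$. Apply Theorem 2.2 with $i=\lceil j/2\rceil$, and require in addition that $\mathcal Au$ belong to the subspace it provides. We obtain a subspace of dimension at least $k$ on which
$$s_j|u|\le|B^*\mathcal Au|\le C\ell(B)\|\mathcal Au\|/\sqrt j.$$
By the definition of $b_k$, it follows that $s_j\le C\ell(B)b_k/\sqrt j$. The terms of (4.1) with $j>2k$ therefore sum to at most $C\ell(B)^2b_k^2\gamma^{-2}\ln(2M)$.

Finally, write $\xi_t=\varepsilon_t|\xi_t|$. The contraction principle for random signs gives
$$\ell(B)^2\le\mathbb E\max_t\xi_t^2\cdot\mathbb E_\varepsilon\|B\varepsilon\|_V^2\le C\ln(2M)\,\mathbb E_\varepsilon\|B\varepsilon\|_V^2.$$
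Averaging over the coins and applying (2.1) completes the proof. ∎

From now on let
$$k=k_\nu(\epsilon/\kappa),\qquad\gamma=\tfrac18\,\epsilon\,k^{\nu-1/2}.\tag{4.2}$$

COROLLARY 4.3. *There is an integer $M\le CkL^2$ with the following property. No chain $K\supset Q_0\supset\dots\supset Q_M$ of nonempty compact convex sets has $Q_{t+1}$ at distance at least $\gamma$ from $v_{M-1-t}(Q_t)$ for every $t<M$.*

*Proof.* By Lemma 4.1, such a chain would give $\Psi_M(K)\ge M/600$. On the other hand, (4.2) implies $\kappa^2b_k^2/\gamma^2\le64k$, $\gamma\ge\epsilon/8$, and $k\le(1+\kappa b_1/\epsilon)^2$. Take $M=\lceil C_0kL^2\rceil$. Lemma 4.2 gives $\Psi_M(K)\le Ck(L+\ln C_0)^2$, which is less than $M/600$ if the absolute constant $C_0$ is large enough. ∎

## 5. Solving the primal-dual problem.

We prove Theorem 3.1(a) with a level method. If $u_0,u_1,\dots$ are the answers received so far, the model
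$$\check\theta(z)=\sigma_T(z)+\max_jc_{u_j}(z)$$
lies below $\theta$ and increases with each call. The method maintains $x\in Z$ and numbers $\alpha,\Delta$ such that
$$\alpha\le\min_Z\check\theta,\qquad\theta(x)\le\alpha+\Delta.\tag{5.1}$$

We will use the identity
$$\min_{z\in Z}[\sigma_T(z)-\langle y,z\rangle]=-d(y,T).\tag{5.2}$$
The first call is made with $z=0$ and $\mu=0$. Since the problem is feasible, $d(\mathcal Au_0,T)\le2b_1$. Hence (5.1) holds with $x=0$, $\Delta=2b_1$, and $\alpha=\theta(0)-\Delta$.

### 5.1. One phase.

While $\Delta>\epsilon$, we run a phase that restores (5.1) with $\Delta$ replaced by $3\Delta/4$. Put
$$\lambda=\alpha+\Delta/2,\qquad\mathcal L=\{z\in Z:\ \check\theta(z)\le\lambda\}.$$
The set $\mathcal L$ shrinks as answers arrive. If it is empty at any moment, we end the phase with $\alpha:=\lambda$ and the initial $x$. Otherwise we will find a point of $Z$ with $\theta\le\lambda+\Delta/4$, and end the phase with this point as the new $x$. Both outcomes restore (5.1).

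The phase uses a center $v\in V$ and a counter $t$, initially zero. At the start, and whenever $t$ increases, we set $Q_t=\mathcal A^*\mathcal L$ and choose $v$ with $\mathcal A^*v=v_{M-1-t}(Q_t)$.

**Iteration.**

1. With the plain oracle, make a call at $v$. With the smoothed oracle, make a call at $y=(1-\frac1k)x+\frac1kv$ with $\mu=\Delta/4$. Add the answer $u$ to the model.
2. (*Serious step.*) If some $w\in\mathcal L$ satisfies $|\mathcal A^*(w-v)|\le\gamma$, set $x:=w$ for the plain oracle, or $x:=(1-\frac1k)x+\frac1kw$ for the smoothed oracle.
3. (*Null step.*) Otherwise increase $t$ by one and recompute the center.

By Corollary 4.3, a phase contains fewer than $M$ null steps. It remains to count the serious steps.

LEMMA 5.1. *We have $\theta(x)\le\lambda+\Delta/4$ after one serious step with the plain oracle, and after $3k$ serious steps with the smoothed oracle.*

*Proof.* For the plain oracle, $\gamma\le\Delta/8$. Since $S$ lies in the unit ball,
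$$\phi(w)\le\phi(v)+\gamma=c_u(v)+\gamma\le c_u(w)+2\gamma.$$
Thus $\theta(w)\le\check\theta(w)+2\gamma\le\lambda+\Delta/4$.

For the smoothed oracle, let
$$\phi_\mu(z)=\max_{u'\in S}\{c_{u'}(z)-\tfrac\mu2|u'|^2\},\qquad\theta_\mu=\sigma_T+\phi_\mu.$$
Then $\theta_\mu\le\theta\le\theta_\mu+\Delta/8$. The answer $u$ attains this maximum at $y$. By strong concavity, for all $u'\in S$ and all $z$,
$$c_{u'}(z)-\tfrac\mu2|u'|^2\le c_u(z)-\tfrac\mu2|u|^2-\langle u'-u,\mathcal A^*(z-y)\rangle-\tfrac\mu2|u'-u|^2.$$
Consequently,
$$\phi_\mu(z)\le c_u(z)-\tfrac\mu2|u|^2+\tfrac1{2\mu}|\mathcal A^*(z-y)|^2.$$

Apply this at the new point $x^+$, for which $x^+-y=(w-v)/k$. The function $\sigma_T+c_u-\frac\mu2|u|^2$ is convex. It is at most $\theta_\mu(x)$ at $x$ and at most $\lambda$ at $w$. Therefore
$$\theta_\mu(x^+)-\lambda\le\Big(1-\frac1k\Big)(\theta_\mu(x)-\lambda)+\frac{\gamma^2}{2\mu k^2}.$$
Initially $\theta_\mu(x)-\lambda\le\Delta/2$, and (4.2) gives $\gamma^2/(2\mu k)\le\Delta/32$. After $3k$ serious steps,
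$$\theta(x)-\lambda\le e^{-3}\frac\Delta2+\frac\Delta{32}+\frac\Delta8\le\frac\Delta4.\qquad∎$$

### 5.2. Constructing the primal solution.

After $O(L)$ phases, each with at most $M+3k$ calls, we have $\Delta\le\epsilon$. By the minimax theorem and (5.2), there are convex weights $p_j$ such that, with $\bar u=\sum_jp_ju_j\in S$,
$$\min_Z\check\theta=-\sum_jp_jJ(u_j)-d(\mathcal A\bar u,T)\le-J(\bar u)-d(\mathcal A\bar u,T).$$
Together with (5.1), this shows that $(\bar u,x)$ is an $\epsilon$-solution. Theorem 3.1(a) is proved.

*Remark* 1. Until this last step the method uses only the numbers $J(u_j)$ and the vectors $\mathcal Au_j$. Its geometry depends on the operator only through the finite matrix $\mathcal A\mathcal A^*$. In this sense it is purely dual.

## 6. Lower complexity bounds.

Let $m\ge20$ and $b_m>0$. Choose an $m$-dimensional subspace $E\subset(\ker\mathcal A)^\perp$ on which $\|\mathcal Au\|\ge b_m|u|$. Let $e_1,\dots,e_m$ be an orthonormal basis of $E$, and let $P_E$ be the orthogonal projector onto $E$. Comparing support functions, we see that
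$$P_EK\ \text{contains the ball of radius }b_m\text{ in }E.\tag{6.1}$$

We prove that more than $m/10$ calls are needed whenever
$$b_m>C_1\epsilon m^\nu,\tag{6.2}$$
where $C_1\ge2$ is an absolute constant. This implies Theorem 3.1(b). Indeed, let $j=k_\nu(\epsilon)-1$ and $m=\lfloor j/C_1^2\rfloor$. If $m<20$, the claim is trivial for small $c$. Otherwise $b_m\ge b_j>\epsilon j^\nu\ge C_1\epsilon m^\nu$.

In both constructions $T=\{0\}$ and $0\in S$.

### 6.1. The plain oracle.

We place the classical hidden-sign instance [17, 1] in $E$. Let $\delta=b_m/(2\sqrt m)$, so that $\delta>\epsilon$. For independent random signs $s_j$, put
$$S=\operatorname{conv}\{0,s_1e_1,\dots,s_me_m\},\qquad J(u)=-\delta\sum_js_j\langle e_j,u\rangle.$$
With $x=P_E\mathcal A^*z$, we have $\theta(z)=\max\{0,\max_j(\delta-s_jx_j)\}$. By (6.1), the value zero is attained with $\|z\|_V\le1/2$. Hence $J(u)+\|\mathcal Au\|\ge0$ on $S$. An $\epsilon$-solution therefore has $\theta(z)<\delta$, and it determines all the signs.

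The oracle scans the indices in order of decreasing $|x_j|$. It returns $s_je_j$ for the first $j$ with $s_j=-\operatorname{sign}x_j$, where $\operatorname{sign}0=1$. This is a solution of the subproblem. If there is no such index, all signs have been read, and it returns any solution.

Each sign read for the first time stops the scan with probability $1/2$. After $m/10$ calls, the expected number of signs read is thus at most $m/5$. With probability more than $3/4$, at least two signs remain unread, and then the method succeeds with probability at most $1/4$. Its overall success probability is less than $1/2$.

### 6.2. A lemma on Wishart matrices.

A *Wishart matrix* of order $m$ is $W=G^TG$, where $G$ is an $m\times m$ standard Gaussian matrix. We use the classical fact that $y^TW^{-1}y$ has the law of $|y|^2/\chi_1^2$ for each fixed $y$.

LEMMA 6.1. *Let $W$ be Wishart of order $m\ge20$, and let $\eta=e_1^TW^{-1}e_1$. If a randomized method computes $\hat\eta$ from at most $m/2$ adaptively chosen products $Wv$, then $\Pr[|\hat\eta-\eta|\le\delta]\le e^{10}\delta$ for all $\delta>0$.*

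*Proof.* We may assume that there are exactly $\lfloor m/2\rfloor$ queries and that they are orthonormal. Let $W_j$ be the Schur complement of $W$ on the orthogonal complement of the first $j$ queries. We claim that, given the history, $W_j$ is Wishart of order $m-j$, and
$$\eta=\eta_j+y_j^TW_j^{-1}y_j$$
with $\eta_j$ and $y_j$ determined by the history. For $j=0$, take $\eta_0=0$ and $y_0=e_1$.

Given the history, the next product is equivalent to $W_jv$. Let $n=m-j$ and take $v$ as the first basis vector. Splitting the remaining columns of the Gaussian factor along its first column gives
$$W_j=\begin{pmatrix}a^2&ag^T\\ag&gg^T+W_{j+1}\end{pmatrix}.$$
Here $a^2\sim\chi^2_n$, $g$ is standard Gaussian in $\mathbb R^{n-1}$, $W_{j+1}$ is Wishart, and the three are independent. The query reveals $a$ and $g$. If $y_j=(\rho,y')$, the claim holds at $j+1$ with
$$\eta_{j+1}=\eta_j+\rho^2/a^2,\qquad y_{j+1}=y'-\rho g/a.$$

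We now show that $|y_j|$ cannot decrease quickly. For $\zeta\in\mathbb R^p$, $p\ge5$, and a standard Gaussian vector $g$, integration of the Laplace transform gives
$$\mathbb E|\zeta+g|^{-2}=\frac12\int_0^1t^{p/2-2}e^{-|\zeta|^2(1-t)/2}dt\le\frac1{p-4+|\zeta|^2},$$
where we used $t\le e^{t-1}$. Put $\omega=\rho^2/|y_j|^2$. By this inequality and the convexity of $1/x$,
$$\mathbb E\Big[\frac{|y_j|^2}{|y_{j+1}|^2}\,\Big|\,a,\text{history}\Big]\le\frac1{1-\omega+\omega(n-5)/a^2}\le1-\omega+\frac{\omega a^2}{n-5}.$$
The mean of the right-hand side over $a$ is at most $n/(n-5)\le1+20/m$. Hence $\mathbb E|y_j|^{-2}\le e^{10}$ for $j\le m/2$.

Given the final history, $\eta$ is distributed as $\eta_j+|y_j|^2/\chi_1^2$. The density of $1/\chi_1^2$ is less than $1/2$, so an interval of length $2\delta$ has conditional probability at most $\delta|y_j|^{-2}$. Taking expectations finishes the proof. ∎

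### 6.3. The smoothed oracle.

Let $W$ be a Wishart matrix on $E$. For a large absolute constant $\Lambda\ge1$, the event
$$\|W\|\le\Lambda m,\qquad\|W^{-1}\|\le\Lambda m,\qquad\eta\le\Lambda\tag{6.3}$$
has probability at least $0.9$. The first two conditions are the standard bounds on the extreme singular values of a square Gaussian matrix [6].

Choose a unit vector $e_0\in\ker\mathcal A$ and an $(m+1)$-dimensional subspace $E'\subset\ker\mathcal A$ orthogonal to $e_0$. On $\hat E=E\oplus\mathbb Re_0$, define
$$H=\frac1{2\Lambda m}\begin{pmatrix}W&-e_1\\-e_1^T&2\Lambda\end{pmatrix}.$$
Under (6.3) we have $0\prec H\preceq I$. Let $\Omega:\hat E\to E'$ be an independent, uniformly distributed isometry. Then $\mathcal I=H^{1/2}+\Omega(I-H)^{1/2}$ is an isometry from $\hat E$ into $U$. The instance is
$$S=\{\mathcal Ih:\ |h|\le1\},\qquad J(u)=-\tau\langle e_0,u\rangle,\qquad\tau=\frac{b_m}{2\Lambda\sqrt m}.$$

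*The optimal value determines $\eta$.* Write $w=\tau e_0-P_E\mathcal A^*z=\tau(e_0+x)$. Then
$$\theta(z)^2=\langle w,Hw\rangle=\frac{\tau^2}{2\Lambda m}\big(x^TWx-2x_1+2\Lambda\big).$$
The minimum is attained at $x^*=W^{-1}e_1$, and $|x^*|^2\le\eta\|W^{-1}\|\le\Lambda^2m$. Thus $\tau|x^*|\le b_m/2$, and by (6.1) there is a dual solution of norm at most $1/2$. The optimal dual value is
$$\theta^*=\frac\tau{\sqrt m}\sqrt{1-\frac\eta{2\Lambda}},\qquad\text{and}\qquad\Big|\frac{d\theta^*}{d\eta}\Big|\ge\frac{b_m}{8\Lambda^2m}.$$
For an $\epsilon$-solution, the number $J(u)+\|\mathcal Au\|$ lies in $[-\theta^*,-\theta^*+\epsilon]$. It can be computed from $u$, since $J$ does not depend on $W$ or $\Omega$. It determines $\eta$ within $\delta=8\Lambda^2m\epsilon/b_m$.

*A call can be simulated with one product by $W$.* The solution of (1.2) is
$$u=\frac{\mathcal IH^{1/2}w}{\max\{\mu,|H^{1/2}w|\}}=\frac{Hw+\Omega r}{\max\{\mu,\langle w,Hw\rangle^{1/2}\}},\qquad r=(H-H^2)^{1/2}w.$$
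One product gives $Hw$. For two calls $i$ and $j$,
$$\langle r_i,r_j\rangle=\langle w_i,Hw_j\rangle-\langle Hw_i,Hw_j\rangle,$$
so the Gram matrix of the vectors $r_j$ is also known. Given the earlier answers, this matrix determines the component of $\Omega r_j$ in the span of the earlier $\Omega r_i$, as well as the length of the remaining component. The direction of that component is uniformly distributed in the orthogonal complement within $E'$. The answers can therefore be generated with their correct joint law. If the simulation becomes inconsistent, which can happen only outside (6.3), we output $\hat\eta=0$.

A method with at most $m/2$ calls and success probability $2/3$ would thus estimate $\eta$ within $\delta$ with probability at least $0.6$. This contradicts Lemma 6.1 when (6.2) holds with $C_1=16e^{10}\Lambda^2$. Theorem 3.1(b) is proved.

*Remark* 2. The same proof allows the term $|u|^2$ in (1.2) to be replaced by $|u-\bar u|^2$, where $\bar u$ is any linear combination of earlier answers. Indeed, $\bar u=\mathcal IH^{1/2}\bar w$ for a known $\bar w$, and the only change is that $w$ becomes $w+\mu\bar w$. Moving the prox-center in this way, as primal-dual methods do, cannot beat the bound.

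## 7. A simpler center for Euclidean norms.

We do not know how to compute the martingale center efficiently. For a Euclidean norm it can be replaced by the centroid of a Gaussian measure restricted to a polyhedron.

Keep the parameters (4.2). Let $P$ be the projector onto the $k$ leading singular directions in $(\ker\mathcal A)^\perp$, or onto all of them if there are fewer. Let $\pi$ be the centered Gaussian measure on $(\ker\mathcal A)^\perp$ with covariance $\Sigma=\frac{\gamma^2}4I+b_1^2P$.

A null step at the center $v_t$ provides a unit vector $g_t$ with $\langle g_t,x-v_t\rangle\ge\gamma$ on $Q_{t+1}$. Define $v_t$ as the centroid of $\pi$ restricted to
$$\mathcal H_t=\{x:\ \langle g_j,x-v_j\rangle\ge0\ \text{ for all }j<t\}.$$
This point need not lie in $K$, which Lemma 5.1 does not require.

PROPOSITION 7.1. *For a Euclidean norm, the method of section 5 with this center makes $O(k_\nu(\epsilon)L^2)$ calls.*

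*Proof.* Suppose that a phase has $t$ null steps. A half-space whose boundary passes through the centroid of a log-concave measure has relative mass at most $1-1/e$ [8, 14]. Hence $\pi(\mathcal H_t)\le(1-1/e)^t$.

Let $x\in Q_t$ and $\Pi=\{y:|\langle g_j,y\rangle|\le\gamma\text{ for all }j<t\}$. Then $x+\Pi\subset\mathcal H_t$. Since $\Pi$ is symmetric,
$$\pi(x+\Pi)\ge e^{-x^T\Sigma^{-1}x/2}\pi(\Pi),\qquad x^T\Sigma^{-1}x\le1+4b_k^2/\gamma^2.$$
The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures [22]. Comparing the density of $\pi$ with that of $N(0,\frac{\gamma^2}4I)$, we get
$$\pi(\Pi)\ge(1+4b_1^2/\gamma^2)^{-k/2}\,0.95^t.$$
Since $0.95>1-1/e$, these inequalities give $t=O(kL)$. ∎

## 8. Applications to moment problems and optimal control.

Let $\mathcal A=(\mathcal A_1,\dots,\mathcal A_N)$, and measure infeasibility by the worst block: $\|y\|=\max_i|y_i|$. Then $R$ bounds $\sum_i|z_i|$, and $\kappa\le C\ln(2N)$. Below, $\tilde O$ hides powers of $L$ and $\ln(2N)$.

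LEMMA 8.1. *Suppose that each $\mathcal A_i$ has Hilbert–Schmidt norm at most $h$ on a common subspace $U_0$ of codimension at most $k/2$. Then $b_k\le Ch\sqrt{\ln(2N)/k}$.*

*Proof.* Let $\dim E=k$, and let $\xi$ be a standard Gaussian vector in $E\cap U_0$. Then $\mathbb E|\xi|\ge c\sqrt k$. Each $|\mathcal A_i\xi|$ has mean at most $h$ and is $h$-Lipschitz in $\xi$. Gaussian concentration gives $\mathbb E\|\mathcal A\xi\|\le h(1+\sqrt{2\ln N})$. The ratio of the two expectations bounds the minimum of $\|\mathcal Au\|$ over unit vectors of $E$. ∎

### 8.1. Moment constraints.

Let $U$ be an $L^2$ space, and let $\mathcal A_iu=\int A_i(t)u(t)dt$ with $\int\|A_i(t)\|_F^2dt\le h^2$. This covers the infinite-dimensional class of [5, section 4.2]. Lemma 8.1 applies with $U_0=U$.

COROLLARY 8.2. *These problems can be solved in $\tilde O(1+(hRD/\epsilon)^{2/3})$ smoothed calls or $\tilde O(1+hRD/\epsilon)$ plain calls.*

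Both exponents are attained by operators with equal nonzero singular values and a suitable rank.

### 8.2. Optimal control.

Consider the system $\dot x=A(t)x+B(t)u$ on $[0,1]$, with bounded coefficients, state $x(t)\in\mathbb R^q$, and constraints $x(t_i)\in T_i$ at $N$ arbitrary inspection moments. After shifting the sets $T_i$ we may assume that $x(0)=0$, so that $\mathcal A_iu=x(t_i)$.

Let $\Gamma$ be the norm of the map $u\mapsto\dot x$ in $L^2$. The inequalities of Gronwall and Young give $\Gamma\le\sup_t\|B(t)\|\cdot\exp(\sup_t\|A(t)\|)$.

COROLLARY 8.3. *An $\epsilon$-solution can be found in*
$$\tilde O\Big(q+\Big(\frac{q\Gamma RD}\epsilon\Big)^{1/2}\Big)\ \textit{ smoothed calls}\qquad\textit{or}\qquad\tilde O\Big(q+\Big(\frac{q\Gamma RD}\epsilon\Big)^{2/3}\Big)\ \textit{ plain calls}.$$

*Proof.* Let $k\ge2q$ and $n=\lfloor k/(2q)\rfloor$. The conditions $x(j/n)=0$, $j=1,\dots,n$, define a subspace $U_0$ of codimension at most $k/2$. On $U_0$, the vector $x(t_i)$ is the integral of $\dot x$ over an interval of length at most $1/n$. Thus $\mathcal A_i$ has norm at most $\Gamma/\sqrt n$ and rank at most $q$ there. Lemma 8.1 with $h=\Gamma\sqrt{q/n}$ gives $b_k\le Cq\Gamma\sqrt{\ln(2N)}/k$. Now apply Theorem 3.1(a). ∎

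In Example 1, take controls that are constant on each of $k\le N$ consecutive intervals of length $\lfloor N/k\rfloor/N\ge1/(2k)$ and vanish afterwards. They satisfy $|u|\le4k\|\mathcal Au\|$, so $b_k\ge1/(4k)$. By Theorem 3.1(b), the exponents $1/2$ and $2/3$ are sharp for this operator when $N\ge(RD/\epsilon)^{2/3}$.

## 9. Comparison with the literature and conclusion.

The problem class and the purely dual point of view come from [5], where the bound is $O(\frac1\epsilon\ln\frac1\epsilon)$. The logarithm disappears if primal points are averaged [18, 15]. Ouyang and Xu [19] showed that $1/\epsilon$ is optimal for first-order methods when the operator is part of the worst case. Cutting-plane methods recover primal solutions through accuracy certificates [16]. Since $b_k\le\|\mathcal A\|$ and $b_k=0$ for $k>\dim V$, Theorem 3.1(a) contains these upper bounds up to logarithms and powers of $\kappa$. It is polynomially smaller when the Bernstein numbers decay like a power and the rank is large.

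Several recent papers go below the classical rates in particular geometries. Karmarkar, O'Carroll, and Sidford [10] solve matrix games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products by learning a low-rank part of the matrix. There the matrix is unknown and the sets are known, which is the reverse of our setting. Bullins, Guzmán, Martínez-Rubio, and Molina [3] and Loginov et al. [13] obtain faster rates over $\ell_p$ balls when regularity is measured in a different norm. For the identity operator with the maximum norm, our bound for the plain oracle recovers their rate $\tilde O(1/\epsilon)$. Deep cuts are used in [13], and [3] also gives an upper bound in terms of the sequential fat-shattering dimension. Fomin and Gasnikov [7] combine cutting planes with acceleration for saddle-point problems with a low-dimensional block, in a different oracle model. We know of no earlier matching bounds for a general fixed operator.

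The scheme of section 5 is a variant of the level method [12] and its accelerated form [11]. Building convex potentials from extremal martingales goes back to Pisier [21] and was used for mirror descent in [23]. We have not seen the log-determinant potential of section 4 or its center elsewhere. The invariance of Wishart matrices under adaptive queries is due to Braverman, Hazan, Simchowitz, and Woodworth [2]. Lemma 6.1 adds an estimate on the residual $y_j$, and section 6.3 transfers it to proximal subproblems through the kernel of $\mathcal A$.

The results have four limitations. We count subproblems and do not bound the arithmetic cost of the centers. The primal solution is a convex combination of answers, whereas double smoothing obtains it from a single multiplier. The lower bounds range over all pairs $(J,S)$, so problems with pointwise structure may be easier. Finally, for norms with a large constant $\kappa$ the two bounds of Theorem 3.1 are far apart. Lemma 4.1 holds for every norm, and we leave open whether $\Psi_M(K)$ itself determines the complexity in that generality.
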